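# OptEx Revisited: A Short Proof of a Corrected Convergence Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

OptEx (Shu, Fang, He and Yu, 2024) parallelizes stochastic gradient descent (SGD) by replacing most gradients with Gaussian process predictions. Its main theorem bounds the smallest squared gradient norm after $T$ sequential iterations on $N$ processes. We show that this theorem cannot be proved at its intended strength. Read literally, its assumptions force the objective to be constant, and it then follows in a few lines for failure probability $\delta\le 1/2$. If the objective is instead a fixed function, or the smoothness constant may depend on the sample, it is false. We therefore prove a corrected bound, which restores a dimension factor and adds one estimation term. Its descent analysis consists of one identity and one Gaussian integral. With the full gradient history, slowly growing information gain and large $T$, we recover the published inequality with its original constants, apart from the dimension factor.

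## 1 Introduction

Each SGD step needs the result of the preceding one, which limits the use of parallel hardware. Shu et al. [1] address this by taking $N-1$ cheap steps along predicted gradients and then querying all $N$ visited points at once. Their main guarantee [1, Thm. 2], which we call the *published bound*, has leading order $1/\sqrt{NT}$.

However, its proof treats the prediction errors as fresh centered noise. Once the objective and the past queries are given, these errors are deterministic and need not cancel. We show that this gap cannot be closed, so a meaningful short proof requires a change to the statement.

Our contributions are as follows.

- We prove the published bound under its *literal* assumptions for $\delta\le1/2$, but only because those assumptions are degenerate (Prop. 5.1).
- We give a *short proof of a corrected bound* (Thms. 1 and 2), and conditions under which it implies the published inequality (Cor. 1).
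- We give a *counterexample* to the nondegenerate readings, for every history length and every rule for selecting the history (Thm. 3).

## 2 Related Work

**High-Probability Analysis of SGD.** The only earlier argument for the published bound that we know is the one in [1]. It follows Liu et al. [2], who exponentiate the descent inequality, apply a sub-Gaussian moment lemma, and tune weights to absorb a compensating term. We keep their idea of exponentiating the descent inequality. *For Gaussian noise, one completion of the square cancels the noise density, so the moment lemma, the weights and the compensator are unnecessary.* This shortcut does not cover the more general noise of [2].

**Descent with Estimated Gradients.** Gradient bias is known to enter descent bounds additively [3]. The closest results concern local Bayesian optimization: Wu et al. [4] treat Gaussian process samples and stress that the posterior mean is biased, and von Rohr et al. [5] treat fixed objectives with noisy observations. Our estimation analysis assembles known tools. These are the information gain argument of Srinivas et al. [6] (see [7] for matrix kernels), its use on one process at a time by Vakili et al. [8], and a convexity step familiar from Nemirovski et al. [9]. *We prove each of these where it is needed. Only the extension to truncated histories imports a confidence bound [10].*

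## 3 Problem Setup

We minimize a continuously differentiable $F:\mathbb R^d\to\mathbb R$ from a fixed point $\theta_0$. A query at $\theta$ returns a noisy gradient $\nabla f(\theta)$. There are $T$ sequential iterations with $N$ queries each, and we write $n\triangleq NT$.

## 4 The OptEx Framework

### 4.1 Kernelized Gradient Estimation

Fix a $d\times d$ matrix kernel $\mathbf K$. Iteration $t$ uses a set $\mathcal G_t$ of earlier queries, with locations $x_j$ and stacked answers $y$. With $\mathbf U=[\mathbf K(x_i,x_j)]_{i,j}$ and $\mathbf V(\theta)^\top=[\mathbf K(\theta,x_j)]_j$, define

$$
\begin{aligned}
\mu_t(\theta)&\triangleq\mathbf V(\theta)^\top(\mathbf U+\sigma^2\mathbf I)^{-1}y,\\
\Sigma_t(\theta)&\triangleq\mathbf K(\theta,\theta)-\mathbf V(\theta)^\top(\mathbf U+\sigma^2\mathbf I)^{-1}\mathbf V(\theta).
\end{aligned}\tag{1}
$$

The history is *full* if $\mathcal G_t$ contains every query made before iteration $t$.

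### 4.2 Proxy Updates and Parallel Queries

Set $\theta_{1,0}=\theta_0$ and $\theta_{t+1,0}=\theta_{t,N}$. SGD-based OptEx computes

$$
\theta_{t,s+1}=\theta_{t,s}-\eta v_{t,s},\qquad
v_{t,s}=\begin{cases}\mu_t(\theta_{t,s}),&0\le s\le N-2\quad\text{(proxy steps)},\\ \nabla f(\theta_{t,s}),&s=N-1\quad\text{(SGD step)}.\end{cases}
$$

The points $\theta_{t,0},\dots,\theta_{t,N-1}$ depend only on answers from earlier iterations, and all of them are queried in parallel.

## 5 Theoretical Results

We use three assumptions.

**Assumption 1.** The query errors $\nabla f-\nabla F$ are independent $\mathcal N(0,\sigma^2\mathbf I)$ vectors, independent of $F$, with $\sigma>0$.

**Assumption 2.** $\nabla F\sim\mathcal{GP}(0,\mathbf K)$, and $\mathbf K(\theta,\theta)\preceq\kappa\mathbf I$ for all $\theta$.

**Assumption 3.** $\nabla F$ is $L$-Lipschitz, and $F(\theta_0)-\inf F\le\Delta$.

Shu et al. also require $\mathbf K=k\mathbf I$ for a scalar kernel $k$. Let $\beta\triangleq\max\{\kappa,\sigma^2\}$, and define the maximal information gain and the associated error level by

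$$
\gamma_m\triangleq\sup_{x_1,\dots,x_m\in\mathbb R^d}\tfrac12\ln\det\big(\mathbf I+\sigma^{-2}[\mathbf K(x_i,x_j)]_{i,j}\big),\qquad
\varepsilon_m\triangleq\Big(1-\frac1N\Big)\frac{4\beta\gamma_m}{m}.
$$

For a parameter $\rho>0$, put

$$
\eta\triangleq\sqrt{\frac{2\Delta}{nL\sigma^2\rho}},\qquad h\triangleq\eta L,\qquad
R\triangleq\sigma\sqrt{\frac{2\Delta L\rho}{n}}.\tag{2}
$$

The condition $T\ge2\Delta L/(N\sigma^2\rho)$ of [1] says that $h\le1$. The published bound takes $\rho=\varepsilon_{T_0}/\sigma^2+1/N$ and a history of size $T_0-1$. It asserts that if $h\le1$, then with probability at least $1-\delta$,

$$
\min_{t,s}\|\nabla F(\theta_{t,s})\|^2\le2R+\frac{4\beta}{n}\ln\frac1{2\delta}.\tag{P}
$$

**Proposition 5.1 (Literal Reading).** *Let Assump. 2 hold with $\mathbf K=k\mathbf I$. Suppose that $\nabla F$ is almost surely $L$-Lipschitz for a constant $L$, or that $d\ge2$. Then $F$ is almost surely affine. Hence $\nabla F\equiv0$ whenever $F$ is bounded below, and (P) then holds for $\delta\le1/2$.*

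The proof is in Appx. A.1. The restriction on $\delta$ is necessary, since the right side of (P) is negative when $\Delta=0$ and $\delta>1/2$.

To avoid this degeneracy, we allow general matrix kernels. When $F$ is random, we also fix constants $L,\Delta>0$ and let $\mathcal E$ be the *event* that Assump. 3 holds, much as in [4].

### 5.1 Gradient Estimation Analysis

We only need to control the mean error along the proxy steps,

$$
\bar e\triangleq\frac1n\sum_{t=1}^T\sum_{s=0}^{N-2}\|\nabla F(\theta_{t,s})-\mu_t(\theta_{t,s})\|^2.
$$

**Theorem 1 (Mean Estimation Error).** *Let Assump. 1 hold, let $\eta$ be nonrandom, and let $\delta\in(0,1)$.*

*(i) Under Assump. 2 and with the full history, with probability at least $1-\delta$,*

$$\bar e\le3\varepsilon_T\ln(2/\delta).$$

*(ii) Suppose instead that $F$ is fixed and $\mathbf K=k\mathbf I$, with $k$ continuous and $k(\theta,\theta)\le\kappa$. Suppose that $\sum_i\|\partial_iF\|_k^2\le B^2$ in the reproducing kernel Hilbert space of $k$. Let $\mathcal G_t$ hold the latest $T_0-1$ queries (all of them if there are fewer), and let $m=\min\{T,\lceil T_0/N\rceil\}$. With probability at least $1-\delta$,*

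$$\bar e\le4\varepsilon_m\Big(\frac{B^2+2\gamma_{T_0}}d+2\ln\frac{dT}\delta\Big).$$

The proof is in Appx. A.2. It sums posterior variances over points that are actually queried, so it needs no variance bound at arbitrary inputs.

### 5.2 Iteration Complexity Analysis

**Theorem 2 (Corrected Upper Bound).** *Let Assump. 1 hold and let $\delta\in(0,1)$. Choose any $\rho\ge d/N$, take $\eta$ from (2), and suppose that $h\le1$.*

*(i) For every fixed $F$ satisfying Assump. 3, every kernel and every history rule, with probability at least $1-\delta$,*

$$
\frac1n\sum_{t=1}^T\sum_{s=0}^{N-1}\|\nabla F(\theta_{t,s})\|^2\le\frac{4-h}{3-2h}\,R+\frac{4\sigma^2}n\ln\frac1\delta+2\bar e.
$$

*(ii) Under Assump. 2 and with the full history, the probability that $\mathcal E$ occurs and the following inequality fails is at most $\delta$:*

$$
\frac1n\sum_{t=1}^T\sum_{s=0}^{N-1}\|\nabla F(\theta_{t,s})\|^2\le\frac{4-h}{3-2h}\,R+\frac{4\sigma^2}n\ln\frac2\delta+6\varepsilon_T\ln\frac4\delta.
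$$

The proof is in Appx. A.3. The coefficient of $R$ is at most $3$, and at most $2$ when $h\le2/3$. Combining part (i) with Thm. 1(ii) covers a fixed objective with the separable kernel and a truncated history. Part (ii) gives back (P) when the estimation term is small.

**Corollary 1 (Recovering the Published Inequality).** *In Thm. 2(ii), suppose also that $\delta\le1/2$, $h\le1/2$ and*

$$6\varepsilon_T\ln(4/\delta)+(4\sigma^2\ln4)/n\le R/4.$$

*Then the probability that $\mathcal E$ occurs and (P) fails, with the chosen $\rho$, is at most $\delta$. If $\gamma_T=o(\sqrt T)$, the last two conditions hold for all large $T$, uniformly in $\rho\ge d/N$.*

In particular, one may take $\rho=\varepsilon_{T_0}/\sigma^2+d/N$, which is the published value when $d=1$.

The corollary has nontrivial instances in every dimension. Take $F(\theta)=\sum_{j=1}^rz_j\sin(\langle w_j,\theta\rangle+b_j)$ with independent standard normal $z_j$, and $\kappa=\sum_j\|w_j\|^2$. The kernel matrix on $T$ points has rank at most $r$ and trace at most $T\kappa$, so $\gamma_T\le\frac r2\ln(1+T\kappa/\sigma^2)$. Moreover, $\mathbb P(\mathcal E)\to1$ as $L,\Delta\to\infty$. The growth condition does exclude RBF and Matérn kernels on all of $\mathbb R^d$, where widely separated points make $\gamma_T$ linear.

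The next result shows that (P) fails without an additional condition.

**Theorem 3 (Counterexample).** *Fix $T_0\ge1$, $M\ge1$, $\delta\in(0,1)$ and $A\ge|z|>0$. Let $d=1$, $\sigma=1$, $\theta_0=0$, $T=N^2$, $\kappa=N^{-5/2}$, and*

$$
k(\theta,\theta')=\kappa\cos\theta\cos\theta',\qquad F(\theta)=\sqrt\kappa\,z\sin\theta,\qquad\Delta=\sqrt\kappa A,\qquad L=M\Delta.
$$

*Use the published $\rho$ and $\eta$, and any rule that selects at most $T_0-1$ past queries. An initial history of that size is allowed. Then Assump. 3 holds and, as $N\to\infty$, we have $h\to0$ and the right side of (P) is $o(\kappa)$. Nevertheless,*

$$
\mathbb P\Big(\min_{t,s}|F'(\theta_{t,s})|^2\ge\frac{\kappa z^2}{2500}\Big)\ge1-\frac8{9M}-o(1).
$$

The proof is in Appx. A.4. The theorem directly refutes (P) for a fixed objective.

For $z\sim\mathcal N(0,1)$, Assump. 2 holds exactly. Since $\eta$ depends on neither $z$ nor $A$, Fatou's lemma carries the failure over to this prior in two ways. Taking $A=|z|$ and $M=1$ makes $L$ and $\Delta$ the exact constants of the sample, and (P) fails for every $\delta<1/9$. Taking large constants $A$ and $M$ makes (P) fail on $\mathcal E$ with probability arbitrarily close to one.

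In this example $\varepsilon_{T_0}\le2\kappa$. Thus a general bound for truncated histories must allow a term of order $\varepsilon_{T_0}$, and no constant multiple of (P) is valid.

## 6 Conclusion

The published bound for OptEx is trivial under its literal assumptions when $\delta\le1/2$, and false under the nondegenerate readings above. A corrected bound has a short proof and recovers the published inequality under the conditions of Cor. 1. We make no claim about the lower bound in [1] or its experiments. A limitation is that our result for truncated histories requires a fixed objective of bounded kernel norm.

## Appendix A Proofs

### A.1 Proof of Proposition 5.1

Write $G=\nabla F$. If $L$ is a constant, each coordinate of $G(\theta)-G(\theta')$ is a bounded centered Gaussian variable, and therefore vanishes almost surely. Applying this at rational points and using continuity shows that $G$ is constant.

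Now let $d\ge2$. The coordinates $G_i$ are independent processes with the same law. For $i\ne j$, computing a mixed difference of $F$ in two ways gives

$$
\int_0^a\big[G_i(\theta+ue_i+be_j)-G_i(\theta+ue_i)\big]du=\int_0^b\big[G_j(\theta+ae_i+ue_j)-G_j(\theta+ue_j)\big]du.
$$

The two sides are equal, independent and symmetric in law, so both vanish almost surely. Dividing by $a$ and letting $a\to0$ along a sequence gives $G_i(\theta+be_j)=G_i(\theta)$ almost surely. Since $G_j$ has the same law as $G_i$, this also holds for $i=j$. Again $G$ is constant by continuity.

In either case $F$ is affine. If it is bounded below, it is constant. The left side of (P) is then zero, and the right side is nonnegative for $\delta\le1/2$. ∎

### A.2 Proof of Theorem 1

We begin with the information gain argument of [6, 7].

**Lemma A.1 (Variances Along a Sequence).** *Let $x_1,\dots,x_m$ be any points. Let $C_j$ be the covariance (1) at $x_j$, computed from any collection of queries that includes $x_1,\dots,x_{j-1}$. Then $\sum_j\operatorname{tr}C_j\le4\beta\gamma_m$.*

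*Proof.* Further conditioning decreases a Gaussian covariance, so we may assume that $C_j$ uses exactly $x_1,\dots,x_{j-1}$. Its eigenvalues lie in $[0,\kappa]$, and

$$
\sum_j\operatorname{tr}C_j\overset{(a)}\le2\beta\sum_j\ln\det(\mathbf I+\sigma^{-2}C_j)\overset{(b)}=2\beta\ln\det\big(\mathbf I+\sigma^{-2}[\mathbf K(x_i,x_j)]_{i,j}\big)\le4\beta\gamma_m.
$$

Here (a) uses $u\le2\beta\ln(1+u/\beta)\le2\beta\ln(1+u/\sigma^2)$ for $0\le u\le\beta$. Step (b) holds because the matrices $C_j+\sigma^2\mathbf I$ are the successive Schur complements of $[\mathbf K(x_i,x_j)]_{i,j}+\sigma^2\mathbf I$. ∎

*Proof of (i).* Apply the lemma to $\theta_{1,s},\dots,\theta_{T,s}$ separately for each $s\le N-2$. On every run,

$$
\sum_{t=1}^T\sum_{s=0}^{N-2}\operatorname{tr}\Sigma_t(\theta_{t,s})\le4\beta(N-1)\gamma_T=n\varepsilon_T.\tag{3}
$$

Each query location is a function of earlier answers, so the likelihood is the same as for fixed locations, and (1) is the true posterior. Given the answers before iteration $t$, the error at $\theta_{t,s}$ therefore has law $\mathcal N(0,\Sigma_t(\theta_{t,s}))$. If $\varepsilon_T=0$, then (3) gives $\bar e=0$ almost surely.

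Otherwise, index the coordinates of all proxy errors by $j$. Let $w_j$ be the conditional variance of coordinate $j$ divided by $n\varepsilon_T$. Omitting zero weights, we can write $\bar e/\varepsilon_T=\sum_jw_jZ_j^2$. Here $\sum_jw_j\le1$ by (3), and $Z_j$ is standard normal given $w_j$.

The function $\psi(u)=e^{u/3}-1$ is convex and vanishes at zero, so

$$
\mathbb E\,\psi(\bar e/\varepsilon_T)\le\sum_j\mathbb E\big[w_j\psi(Z_j^2)\big]=(\sqrt3-1)\,\mathbb E\sum_jw_j\le1.
$$

This uses no independence among the $Z_j$. Hence $\mathbb E\exp(\bar e/(3\varepsilon_T))\le2$, and Markov's inequality gives (i). ∎

*Proof of (ii).* We use the following result [10, Thm. 3.11 and Rem. 3.13]. Let a fixed scalar function $u$ with $\|u\|_k<\infty$ be observed at adaptively chosen points $x_1,\dots,x_q$, with fresh $\mathcal N(0,\sigma^2)$ noise. Let $\hat u$ and $p^2$ be the scalar versions of the mean and variance in (1). With probability at least $1-\delta'$, for all $\theta$,

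$$
|u(\theta)-\hat u(\theta)|\le p(\theta)\Big(\|u\|_k+\sqrt{\ln\det(\mathbf I+\sigma^{-2}[k(x_i,x_j)]_{i,j})+2\ln(1/\delta')}\Big).
$$

Apply this to each $\partial_iF$ and each window $\mathcal G_t$, with $\delta'=\delta/(dT)$. The log-determinant is at most $2\gamma_{T_0}/d$, and $p^2=\operatorname{tr}\Sigma_t/d$. Squaring and summing over coordinates shows that, with probability at least $1-\delta$, for all $t$ and $\theta$,

$$
\|\nabla F(\theta)-\mu_t(\theta)\|^2\le2\operatorname{tr}\Sigma_t(\theta)\Big(\frac{B^2+2\gamma_{T_0}}d+2\ln\frac{dT}\delta\Big).
$$

Split the iterations into at most $2T/m$ consecutive blocks of length at most $m$. Since $N(m-1)\le T_0-1$, each window contains all earlier iterations of its block. Applying Lemma A.1 to each block and each $s$ bounds the sum of traces in (3) by $2n\varepsilon_m$. This proves (ii). ∎

### A.3 Proof of Theorem 2

*Proof of (i).* Put $c=2-\frac1{2-h}=\frac{3-2h}{2-h}\ge1$. Consider one step, with $g=\nabla F(\theta_{t,s})$ and $v=v_{t,s}$. Then

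$$
\begin{aligned}
c\|g\|^2+\frac2\eta\big(F(\theta_{t,s+1})-F(\theta_{t,s})\big)
&\overset{(a)}\le c\|g\|^2-2\langle g,v\rangle+h\|v\|^2\\
&\overset{(b)}=2\|v-g\|^2-(2-h)\Big\|v-\frac g{2-h}\Big\|^2\triangleq X_{t,s},
\end{aligned}\tag{4}
$$

where (a) is $L$-smoothness and (b) follows by expanding the squares.

On a proxy step, we use $X_{t,s}\le2\|v-g\|^2$. These terms total at most $2n\bar e$.

On an SGD step, $v\sim\mathcal N(g,\sigma^2\mathbf I)$ given the earlier iterations. In the conditional expectation of $e^{X_{t,N-1}/(4\sigma^2)}$, the first square in (4) cancels the exponent of this density. What remains is

$$
\frac1{(2\pi\sigma^2)^{d/2}}\int_{\mathbb R^d}\exp\Big(-\frac{2-h}{4\sigma^2}\Big\|v-\frac g{2-h}\Big\|^2\Big)dv=\Big(\frac2{2-h}\Big)^{d/2}.\tag{5}
$$

This value does not depend on the past. By the tower property and Markov's inequality, with probability at least $1-\delta$,

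$$
\sum_{t=1}^TX_{t,N-1}\le2Td\sigma^2\ln\frac2{2-h}+4\sigma^2\ln\frac1\delta\overset{(c)}\le\frac{2nR}{2-h}+4\sigma^2\ln\frac1\delta,
$$

where (c) uses $\ln\frac2{2-h}\le\frac h{2-h}$, $Td\le n\rho$ and $h\sigma^2\rho=R$.

Now sum (4) over all steps. The function values telescope and contribute at most $2\Delta/\eta=nR$, so

$$
c\sum_{t=1}^T\sum_{s=0}^{N-1}\|\nabla F(\theta_{t,s})\|^2\le\frac{4-h}{2-h}\,nR+4\sigma^2\ln\frac1\delta+2n\bar e.
$$

Dividing by $cn$ and using $c\ge1$ gives (i). ∎

*Proof of (ii).* Apply (i) conditionally on $F$ on the event $\mathcal E$, and apply Thm. 1(i) unconditionally, each with $\delta/2$. A union bound finishes the proof. ∎

*Proof of Cor. 1.* For $h\le1/2$, the coefficient of $R$ is at most $7/4$. For $\delta\le1/2$,

$$4\sigma^2\ln\frac2\delta\le4\sigma^2\ln4+4\beta\ln\frac1{2\delta}.$$

Since a minimum is at most an average, Thm. 2(ii) implies (P). Finally, $\rho\ge d/N$ gives $h\le\sqrt{2\Delta L/(Td\sigma^2)}$ and $R\ge\sigma\sqrt{2\Delta Ld}/(N\sqrt T)$. If $\gamma_T=o(\sqrt T)$, then $h\to0$, and both $\varepsilon_T$ and $1/n$ are $o(R)$. ∎

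**Remark 1.** Some dependence on $d$ is necessary in Thm. 2(i). Take $N=1$ and $F=\frac L2\|\theta\|^2$ with $F(\theta_0)=\Delta$. The published $\rho$ equals $1$, so the right side of (P) does not depend on $d$. Fix $T$ large enough that it is below $\|\nabla F(\theta_0)\|^2=2L\Delta$. Each later iterate contains a fresh $\mathcal N(0,\eta^2\sigma^2\mathbf I)$ term, so its norm tends to infinity in probability as $d\to\infty$. Hence (P) fails.

### A.4 Proof of Theorem 3

The idea is that a weak prior shrinks all predictions toward zero, so the proxy steps barely move.

The exact smoothness constant and initial gap of $F$ both equal $\sqrt\kappa|z|$, so Assump. 3 holds. We have $\beta=1$ and $\gamma_m=\frac12\ln(1+m\kappa)\le m\kappa/2$. Therefore

$$
\varepsilon_{T_0}\le2\kappa,\qquad\frac1N\le\rho\le\frac3N,\qquad\eta^2=\frac2{Mn\rho}\le\frac2{MT}.
$$

It follows that $h\to0$ and $R=O(N^{-13/4})$. Since $1/n=N^{-3}$, the right side of (P) is $o(\kappa)$.

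For this rank-one kernel, (1) becomes

$$
\mu_t(\theta)=\frac{\kappa\cos\theta\sum_jy_j\cos x_j}{1+\kappa\sum_j\cos^2x_j},\qquad\text{so}\qquad|\mu_t(\theta)|\le\kappa T_0\max_j|y_j|.
$$

There are at most $N^3+T_0$ answers in total. By a Gaussian tail bound and a union bound, all have absolute value at most $\ln N$ with probability $1-o(1)$. The displacement of any iterate from $0$ then splits into three parts.

1. The proxy steps contribute at most $\eta n\kappa T_0\ln N=O(N^{-1/2}\ln N)$.
2. The true gradients in the SGD steps contribute at most $\eta T\sqrt\kappa|z|=O(N^{-1/4})$.
3. The noise in the SGD steps forms a centered random walk with final variance $\eta^2T\le2/M$. By Kolmogorov's maximal inequality, it stays in $[-3/2,3/2]$ with probability at least $1-8/(9M)$.

Thus, with probability at least $1-8/(9M)-o(1)$, every iterate lies in $[-1.55,1.55]$. On this interval $\cos\theta>1/50$, so $|F'(\theta)|^2\ge\kappa z^2/2500$. ∎
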